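# Optimal Dictionary Size and Sparsity for Biased Classification Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Binary classification tasks on a finite domain are drawn from an arbitrary product distribution. Each task is to be solved without error by the sign of a linear combination of units from a dictionary fixed in advance. The units are arbitrary real-valued functions and the output weights are unrestricted. It is shown that the least size of a dictionary succeeding with any fixed probability in $(0,1)$ is $\Gamma+O(1+\sqrt\Gamma)$, where $\Gamma=\sum_i2p_i(1-p_i)$ is the total Gini impurity of the labels. The lower bound extends the Schläfli–Cover threshold to unequally biased labels and is derived from a weighted inequality for faces of polyhedra. For dictionaries of size $k$ with $k/\Gamma\to\infty$, the least number of units needed per task is shown to be asymptotic to an explicit truncated-entropy expression, provided that this expression tends to infinity.**

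***Index Terms*— Binary classification, dictionaries of computational units, Gini impurity, linear separability, product distributions, sparse networks.**

## I. Introduction

A classical count due to Schläfli and Cover [1] shows that about $m/2$ fixed features are necessary and sufficient to separate a uniformly random labeling of $m$ points. In applications, labels are seldom uniform. Some are almost certain in advance, while others are close to coin tosses.

Kůrková and Sanguineti [2] modeled such knowledge by independent labels with probabilities $p_1,\dots,p_m$. They considered a dictionary $G$ of $k$ binary-valued units whose mean inner products with the task are at most $\mu_G(p)$ in absolute value. They proved that, if $k$ is small compared with $e^{m\lambda^2/2}$, then most tasks require output weights of $l_1$-norm at least $m/(\mu_G(p)+m\lambda)$. From this they inferred that weak prior knowledge forces sparse networks to use large dictionaries, and that bias should permit smaller ones. Their estimate does not say how much smaller. It also leaves open whether a few units with large weights could suffice.

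Sharp results on biased labels have mainly concerned random features [3]–[5]. When every point has the minority label with the same small probability $q$, Gardner's calculation [3] gives about $2mq\ln(1/q)$ features. Designed features do better. Polynomials need only one feature per sign change, as observed by Alon, Frankl, and Rödl [6] (see also [7]).

Lower bounds valid for all features are harder to obtain. Cover's count, applied to a random subset on which the labels are uniform, gives about $\sum_i\min(p_i,1-p_i)$. This can be too small by a factor approaching two. For equal probabilities, the problem is closely related to McMullen's upper bound theorem [8] and to bounds on levels in arrangements [9]–[11]. These results count faces without distinguishing between points, whereas the model of [2] gives every point its own weight.

In this paper, we determine how far the conclusions of [2] can be strengthened when real-valued units and weights of any size are allowed. For every product distribution, the least dictionary size that classifies a random task without error, with any fixed probability in $(0,1)$, is

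$$\Gamma+O(1+\sqrt\Gamma),\qquad \Gamma=\sum_{i=1}^m2p_i(1-p_i).$$

We also find, including the leading constant, the least number of units that must be selected from a dictionary of size $k$. This second result assumes that $k/\Gamma$ and the resulting expression tend to infinity. To our knowledge, neither quantity was previously known for general product distributions.

The main new step is a weighted face inequality, Theorem 3.2. Its proof combines a tensor-power argument with a lemma based on existing characteristic-two methods for face rings [12]–[16].

Section II fixes notation. Section III proves the face inequality, and Section IV turns it into a bound on the probability of separation. Section V determines optimal dictionary size and sparsity. Sections VI and VII contain conclusions and a discussion.

## II. Preliminaries

Let $X=\{x_1,\dots,x_m\}$, which we identify with $[m]=\{1,\dots,m\}$. A *task* is a function $f:X\to\{-1,1\}$. Under the distribution $\rho_p$, its values are independent and $\Pr(f(x_i)=1)=p_i$.

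A *dictionary* $G$ is a finite set of real-valued functions on $X$, called *units*. We write $\mathrm{span}_nG$ for the linear combinations of at most $n$ units. A function $\varphi$ *separates* $f$ if $f(x)\varphi(x)>0$ for all $x\in X$. The sets of tasks separated by elements of $\mathrm{span}\,G$ and $\mathrm{span}_nG$ are denoted by $\mathrm{Sep}(G)$ and $\mathrm{Sep}_n(G)$. An exact representation of $f$ separates $f$, so our lower bounds also apply to the networks of [2].

For $0<\delta<1$, define

$$K_\delta(p):=\min\{\mathrm{card}\,G\mid \rho_p(\mathrm{Sep}(G))\ge\delta\},$$

$$N_\delta(p,k):=\min\{n\mid \rho_p(\mathrm{Sep}_n(G))\ge\delta\text{ for some }G\text{ with }\mathrm{card}\,G\le k\}.$$

Put $q_i:=\min(p_i,1-p_i)$. After multiplying all tasks and units by a fixed sign function and reordering $X$, we may assume that

$$\Pr(f(x_i)=-1)=q_i,\qquad \tfrac12\ge q_1\ge\dots\ge q_m\ge0.$$

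We write $S:=\{i\mid f(x_i)=-1\}$. The *mass* of a subset of $[m]$ is the sum of its $q_i$. The *total Gini impurity* $\Gamma:=\sum_i2q_i(1-q_i)$ satisfies $\sum_iq_i\le\Gamma\le2\sum_iq_i$.

We use three standard facts.

1. A sign sequence with at most $T$ changes, indexed by a finite set of integers, is separated by a polynomial of degree at most $T$. One places a root at each change [6].
2. For a polynomial ideal and a monomial order, the monomials that are not leading monomials of elements of the ideal form a basis of the quotient ring [17, Th. 15.3]. These *standard monomials* are closed under taking divisors.
3. For independent real random variables, conditioning on a decreasing event cannot raise the probability of an increasing event (Harris's inequality [18]).

## III. Weighted Face Counts

In this section, we bound the growth of the weighted number of faces of a complex realized in $\mathbb R^k$.

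A *complex* $\Sigma$ on $[M]$ is a nonempty family of subsets of $[M]$, called *faces*, that is closed under taking subsets. We call it *$k$-realizable* if there are $v_1,\dots,v_M\in\mathbb R^k$ such that no nonzero $c\in\mathbb R^M$ satisfies

$$\sum_ic_iv_i=0,\qquad\{i\mid c_i>0\}\in\Sigma,\qquad\{i\mid c_i<0\}\in\Sigma. \tag{1}$$

The unit vectors $c$ satisfying the last two conditions form a compact set. Thus the property survives small perturbations of the $v_i$. It also survives an increase of $k$.

The *$N$-fold join* of $\Sigma$ consists of the unions of one face from each of $N$ disjoint copies of $\Sigma$. Placing the copies in complementary subspaces shows that it is $Nk$-realizable.

Write $y^\sigma:=\prod_{i\in\sigma}y_i$, and let $I_\Sigma$ be the ideal generated by the $y^\sigma$ with $\sigma\notin\Sigma$. When the variables are divided into classes, the *multidegree* of a monomial lists its degrees in these classes.

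The next lemma is a tool, and we claim no novelty for its method. Its one-class case corresponds to [12, Th. 8.3], and a version for planar bipartite graphs is [13, Th. 1.5]. The use of squares in characteristic two comes from [14] and [15], and Oba [16] combined it with linear forms supported on classes. The proof also uses van Kampen's invariant [19] and the Pfaffian minor summation formula [20]. We give all details for the form needed here.

*Lemma 3.1:* Let $\Sigma$ be a $k$-realizable complex on $[M]=V_1\sqcup\dots\sqcup V_m$. Let $j_1,\dots,j_m$ be nonnegative integers with $2j_l\le|V_l|$, and suppose that $j:=\sum_lj_l$ satisfies $2j>k$. Then, over a suitable field, one can choose $2j_l$ linearly independent linear forms in the variables of each class $V_l$ with the following property. If $\theta_1,\dots,\theta_{2j}$ are all these forms, then every polynomial of multidegree $(j_1,\dots,j_m)$ belongs to $I_\Sigma+(\theta_1,\dots,\theta_{2j})$.

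*Proof:* Partition $[2j]$ into sets $R_l$ of sizes $2j_l$. Let $A=(a_{ri})$ be the $2j\times M$ matrix with independent indeterminates in the blocks $R_l\times V_l$ and zeros elsewhere. Work over the field of rational functions in these indeterminates over $\mathbb F_2$, and put $\theta_r:=\sum_ia_{ri}y_i$.

Let $\omega$ be a linear functional on polynomials that vanishes on $I_\Sigma+(\theta_1,\dots,\theta_{2j})$ and in all degrees other than $j$. It suffices to prove that $\omega(y^\alpha)=0$ for every monomial of multidegree $(j_1,\dots,j_m)$.

*Step 1: An invariant.* For disjoint sets $\sigma,\sigma'$ with $|\sigma\cup\sigma'|=2j$, put

$$\kappa(\sigma,\sigma'):=\det(A_{\sigma\cup\sigma'})\,\omega(y^\sigma)\,\omega(y^{\sigma'}),$$

where the subscript selects columns. Let $v=(v_1,\dots,v_M)$ be vectors in $\mathbb R^{2j-1}$ with all maximal minors nonzero. Each $2j$-set $B$ carries a linear dependence that is unique up to scale. Its signs split $B$ into an unordered pair $B^+,B^-$. Define

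$$Q(v):=\sum_{|B|=2j}\kappa(B^+,B^-).$$

We claim that $Q$ does not depend on $v$. Distinct maximal minors are nonproportional irreducible polynomials, so two of them vanish together only in codimension two. Hence any two configurations are joined by a path on which the minors vanish one at a time, at finitely many moments.

Suppose that the minor of a $(2j-1)$-set $C$ changes sign. At that moment, $C$ carries a dependence that is unique up to scale and has full support. Let $C^+,C^-$ be its sign classes. By Cramer's rule, only the partitions of the sets $C\cup\{i\}$ change, and in each of them only $i$ changes sides. Thus $Q$ changes by

$$\sum_{i\notin C}\kappa(C^+\cup\{i\},C^-)+\sum_{i\notin C}\kappa(C^+,C^-\cup\{i\}).$$

The first sum equals

$$\omega(y^{C^-})\;\omega\Big(y^{C^+}\sum_{i=1}^M\det(A_C,A_{\{i\}})\,y_i\Big).$$

The inner linear form is a combination of the $\theta_r$, so this expression is zero. The second sum vanishes in the same way, which proves the claim.

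Since $2j-1\ge k$, we can choose $v$ realizing $\Sigma$. Then one of $B^+,B^-$ is always a nonface, so $Q=0$. For $v_i=(1,i,\dots,i^{2j-2})$, the signs of each dependence alternate. Therefore,

$$\sum_{i_1<\dots<i_{2j}}\det(A_{\{i_1,\dots,i_{2j}\}})\,\omega(y_{i_1}y_{i_3}\cdots y_{i_{2j-1}})\,\omega(y_{i_2}y_{i_4}\cdots y_{i_{2j}})=0. \tag{2}$$

*Step 2: A sum of squares.* For a symmetric matrix $E$ of order $2j$, let $\mathrm{Pf}\,E$ be the sum, over all perfect matchings of $[2j]$, of the product of the entries $E_{rs}$ on the matched pairs. For any symmetric $M\times M$ matrix $W$, expansion gives

$$\mathrm{Pf}(AWA^T)=\sum_{\phi:[2j]\to[M]}\Big(\prod_ra_{r\phi(r)}\Big)\,\mathrm{Pf}\big(W_{\phi(r)\phi(s)}\big)_{r,s}. \tag{3}$$

Introduce new variables $z_i$ and the functional $\Omega(y^\alpha z^\beta):=\omega(y^\alpha)\omega(y^\beta)$. Let $U$ have entries $y_iz_{i'}$ for $i<i'$ and zeros elsewhere, and take $W:=U+U^T$.

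Noninjective maps $\phi$ contribute zero to (3). Indeed, if $\phi(r)=\phi(s)$, the matchings containing $\{r,s\}$ have a zero factor, and the others cancel under the exchange of $r$ and $s$.

If $\phi$ has image $i_1<\dots<i_{2j}$, the matchings not pairing $i_1$ with $i_2$ cancel under the exchange of the partners of these two indices. By induction, the inner Pfaffian is $y_{i_1}z_{i_2}y_{i_3}z_{i_4}\cdots$. Permanents equal determinants in characteristic two, so (2) says that $\Omega(\mathrm{Pf}(AWA^T))=0$.

Let a bar denote the exchange of $y$ and $z$, and put $\Delta:=\mathrm{diag}(y_iz_i)$. Then

$$W=\Delta+U+\bar U+zy^T.$$

The entries of $Azy^TA^T$ are $\theta_r(z)\theta_s(y)$, and $\Omega$ vanishes on their multiples. It also vanishes on polynomials of the form $P+\bar P$. These form an ideal in the ring of bar-invariant polynomials, and that ring contains the entries of $A\Delta A^T$. Consequently,

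$$\Omega(\mathrm{Pf}(A\Delta A^T))=\Omega(\mathrm{Pf}(AWA^T))=0.$$

Apply (3) with $\Delta$ in place of $W$. Only maps whose fibers have even sizes $2\alpha_i(\phi)$ contribute. A set of even size has an odd number of perfect matchings, so

$$\sum_{\phi\text{ with even fibers}}\Big(\prod_ra_{r\phi(r)}\Big)\,\omega\big(y^{\alpha(\phi)}\big)^2=0.$$

The nonzero products in this sum are distinct squarefree monomials in the indeterminates. They are linearly independent over the subfield $\mathbb F_2(a_{ri}^2)$, which contains all squares. Every $\alpha$ of multidegree $(j_1,\dots,j_m)$ arises from a map with $\phi(R_l)\subseteq V_l$ for all $l$, and such a map has a nonzero product. Hence $\omega(y^\alpha)=0$. □

For a complex $\Sigma$, let $F_\Sigma(u):=\sum_{\sigma\in\Sigma}u^\sigma$ be its face polynomial.

*Theorem 3.2:* If $\Sigma$ is a $k$-realizable complex on $[m]$, then for all $u\in(0,\infty)^m$,

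$$\sum_{l=1}^m\frac{2u_l(1+u_l)}{1+2u_l}\,\frac{\partial F_\Sigma}{\partial u_l}(u)\le k\,F_\Sigma(u). \tag{4}$$

*Proof:* Choose a face $\sigma$ with probability $u^\sigma/F_\Sigma(u)$. Put $\pi_l:=\Pr(l\in\sigma)$ and $t_l:=u_l/(1+u_l)$. Closure under subsets gives $\pi_l\le t_l$. Inequality (4) states that

$$\sum_l\frac{2\pi_l}{1+t_l}\le k.$$

Suppose that it fails, and choose $c<1$ such that $c$ times the left side still exceeds $k$.

Let $\Sigma'$ be the $N$-fold join of $\Sigma$, and let $V_l$ consist of the $N$ copies of $l$. Put

$$j_l:=\Big\lfloor\frac{cN\pi_l}{1+t_l}\Big\rfloor.$$

Then $2j_l\le N$, and $2\sum_lj_l>Nk$ for large $N$. Thus Lemma 3.1 applies to $\Sigma'$.

In each class, complete the $2j_l$ forms $\theta$ to a basis by further linear forms $\eta$, and use all these forms as new variables. Order monomials first by total degree in the $\eta$'s and then lexicographically.

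By the lemma, each monomial in the $\eta$'s of multidegree $(j_l)_l$ is congruent modulo $I_{\Sigma'}$ to a polynomial of the same degree in which every term contains a $\theta$. It is therefore the leading monomial of an element of $I_{\Sigma'}$. Hence

$$\text{no standard monomial has }\eta\text{-degree at least }j_l\text{ in every class }l. \tag{5}$$

Choose a standard monomial at random, with probability proportional to $\prod_lt_l^{d_l}$, where $(d_l)_l$ is its multidegree. We estimate its total degree and its $\theta$-degree in each class.

The distribution of $(d_l)_l$ depends only on the dimensions of the multigraded components of the quotient by $I_{\Sigma'}$. We may therefore compute it in the original basis, which consists of the monomials in $y$ supported on faces of $\Sigma'$. In that basis, the $N$ copies are independent. In each copy, the support is $\sigma$ with probability proportional to $\prod_{l\in\sigma}t_l/(1-t_l)=u^\sigma$. Given the support, the exponent of each $l\in\sigma$ has mean $1/(1-t_l)$. By the law of large numbers,

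$$\frac{d_l}{N}\longrightarrow\frac{\pi_l}{1-t_l}\quad\text{in probability.}$$

In the new variables, the exponents are independent geometric variables on $\{0,1,\dots\}$, with means $t_l/(1-t_l)$, conditioned on the decreasing event that the monomial is standard. Fix $\varepsilon>0$. By Harris's inequality and the law of large numbers, with probability tending to one the $\theta$-degree in class $l$ is at most $2j_lt_l/(1-t_l)+\varepsilon N$.

For large $N$, some standard monomial therefore has, in every class $l$, an $\eta$-degree of at least

$$\frac{N\pi_l-2j_lt_l}{1-t_l}-2\varepsilon N\ \ge\ j_l+\frac{(1-c)N\pi_l}{1-t_l}-2\varepsilon N.$$

For small $\varepsilon$, this is at least $j_l$ whenever $\pi_l>0$. If $\pi_l=0$, then $j_l=0$ and there is nothing to check. This contradicts (5). □

Faces have at most $k$ elements, which by itself gives only $\sum_l\pi_l\le k$. Theorem 3.2 gains a separate factor $2/(1+t_l)$ at each vertex. These factors account for the Gini impurity below.

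## IV. Probabilistic Bounds

In this section, we express the probability of separation through face polynomials and then integrate (4).

Affine functions $\ell_1,\dots,\ell_m$ on $\mathbb R^k$ are in *general position* if any $k$ or fewer of their gradients are linearly independent and no $k+1$ of the functions have a common zero. For $R\subseteq[m]$, let $\Sigma_R$ consist of the sets $Z\subseteq R$ for which some point $w$ satisfies

$$\ell_i(w)=0\quad(i\in Z),\qquad\ell_i(w)>0\quad(i\in R\setminus Z).$$

We call $w$ a *witness* of $Z$. If $\Sigma_R$ is empty, we put $F_{\Sigma_R}:=0$.

The next identity is a weighted form of the usual deletion–restriction relation, in the spirit of random sampling [9].

*Proposition 4.1:* Let $\ell_1,\dots,\ell_m$ be in general position, let $0<q_i<1/2$, and put $u_i:=q_i/(1-2q_i)$. Then each nonempty $\Sigma_R$ is a $k$-realizable complex, and

$$\Pr\big(\exists w\ \forall i:\ f(x_i)\ell_i(w)>0\big)=\sum_{R\subseteq[m]}\ \prod_{i\notin R}q_i\prod_{i\in R}(1-2q_i)\,F_{\Sigma_R}(u). \tag{6}$$

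*Proof:* The gradients indexed by a face $Z$ are independent. Thus a witness can be moved slightly so that any chosen functions indexed by $Z$ become positive while the others remain zero. This proves closure under subsets.

Suppose that a nonzero $c$ satisfies (1) for the gradients. Then $\sum_ic_i\ell_i$ is constant. It is nonpositive at a witness of $\{i\mid c_i>0\}$ and nonnegative at a witness of $\{i\mid c_i<0\}$. At least one of these inequalities is strict, which is a contradiction.

To prove (6), impose on each $\ell_i$ one of the conditions $+,-,0,*$, where $*$ means no condition. Let $\chi$ be one if the resulting system is feasible and zero otherwise. With all conditions except the $i$th fixed,

$$\chi(+)+\chi(-)=\chi(0)+\chi(*).$$

Indeed, the other conditions define a convex set that is open in an affine subspace. If the set is empty, both sides vanish. Otherwise, general position implies that $\ell_i$ is not identically zero on it. Then $\ell_i$ either has one strict sign there or takes all three signs, and both sides equal one or two, respectively. It follows that

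$$(1-q_i)\chi(+)+q_i\chi(-)=(1-2q_i)\chi(+)+q_i\chi(0)+q_i\chi(*).$$

Apply this identity to each coordinate in turn. Grouping the terms by the set $R$ of coordinates not marked $*$ gives (6). □

*Theorem 4.2:* For every product distribution $\rho_p$, every dictionary $G$ of at most $k$ real-valued units, and every $0<s\le1$,

$$\rho_p(\mathrm{Sep}(G))\le s^{-k}\prod_{i=1}^m\frac{1+\sqrt{1-4(1-s^2)q_i(1-q_i)}}{2}. \tag{7}$$

In particular, if $k<\Gamma$, then

$$\rho_p(\mathrm{Sep}(G))\le\exp\Big(-\frac{(\Gamma-k)^2}{4\Gamma}\Big). \tag{8}$$

*Proof:* We may take $G=\{g_1,\dots,g_k\}$ with $k\ge1$ and, by continuity, $0<q_i<1/2$. Put $\ell_i(w):=\sum_rw_rg_r(x_i)$, and fix a separating vector $w$ for each separable task. A sufficiently small affine perturbation puts the $\ell_i$ in general position and preserves these finitely many strict inequalities. Thus it suffices to bound (6).

Define $u_i(s)>0$ by

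$$u_i(s)\big(1+u_i(s)\big)=s^2u_i(1+u_i).$$

Then

$$\frac{d\,u_i(s)}{d\ln s}=\frac{2u_i(s)(1+u_i(s))}{1+2u_i(s)}.$$

For nonempty $\Sigma_R$, Theorem 3.2 shows that the derivative of $\ln F_{\Sigma_R}(u(s))$ with respect to $\ln s$ is at most $k$. Hence

$$F_{\Sigma_R}(u)\le s^{-k}F_{\Sigma_R}(u(s))\le s^{-k}\prod_{i\in R}\big(1+u_i(s)\big).$$

Substitution in (6) gives the bound

$$s^{-k}\prod_i\big[q_i+(1-2q_i)(1+u_i(s))\big].$$

The $i$th factor equals $\frac12\big(1+\sqrt{(1-2q_i)^2+4s^2q_i(1-q_i)}\big)$, which proves (7).

This factor is at most $1-(1-s^2)q_i(1-q_i)$. With $s=e^{-a}$, we have $1-s^2\ge2a-2a^2$, so the right side of (7) is at most $\exp(ka-\Gamma a+\Gamma a^2)$. Taking $a=(\Gamma-k)/(2\Gamma)$ proves (8). □

For uniform labels, (7) becomes $s^{-k}((1+s)/2)^m$, the usual Chernoff estimate of the Schläfli–Cover count.

## V. Optimal Dictionaries

In this section, we match the lower bounds that follow from Theorem 4.2 by constructions. We begin with the size of the dictionary.

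*Theorem 5.1:* For every $p\in[0,1]^m$ and $0<\delta<1$,

$$\Gamma-2\sqrt{\Gamma\ln(1/\delta)}\ \le\ K_\delta(p)\ \le\ \Gamma+1+\sqrt{\frac{2\Gamma}{1-\delta}}.$$

*Proof:* The lower bound follows from (8). For the upper bound, let $T$ be the number of sign changes of $f(x_1),\dots,f(x_m)$. Since $q_{i+1}\le q_i\le1/2$, a change at position $i$ has probability

$$q_i+q_{i+1}(1-2q_i)\le2q_i(1-q_i).$$

Thus $E(T)\le\Gamma$. The changes at odd positions are independent, as are those at even positions, so $\mathrm{Var}(T)\le2\Gamma$. By Chebyshev's inequality, with probability at least $\delta$,

$$T\le d:=\big\lfloor\Gamma+\sqrt{2\Gamma/(1-\delta)}\big\rfloor.$$

The $d+1$ units $i\mapsto i^r$, $0\le r\le d$, separate all such tasks. □

The order $\sqrt\Gamma$ of the error cannot be reduced in general, as Cover's formula shows for uniform labels.

Bias is measured in [2] by the largest mean inner product $\sum_i|2p_i-1|$. That quantity does not determine $K_\delta(p)$, even to first order. It equals $m/2$ both when all $q_i=1/4$ and when half of the $q_i$ equal $1/2$ and the rest equal zero. The optimal sizes in these two cases are asymptotic to $3m/8$ and $m/4$.

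We next allow a larger dictionary, from which each task selects a few units. Let $\lambda_i:=\ln((1-q_i)/q_i)\in[0,\infty]$, and let $h$ be the binary entropy function in natural units. For $\tau\ge0$, define the *truncated entropy*

$$H_\tau:=\sum_{i=1}^m\big[-\ln(1-q_i)+q_i\min(\lambda_i,\tau)\big].$$

The $i$th term equals $h(q_i)$ when $\lambda_i\le\tau$. For $k>\Gamma>0$, put

$$L:=\ln\frac k\Gamma,\qquad\nu:=\max_{\tau\ge0}\frac{H_\tau}{L+\tau/2}.$$

The construction in the next proof uses tables of short patterns, following Lupanov [21], and parsing into pieces of comparable probability, following Tunstall [22].

*Theorem 5.2:* Fix $0<\delta<1$. Along any sequence of domains, product distributions, and dictionary sizes for which $k/\Gamma\to\infty$ and $\nu\to\infty$,

$$N_\delta(p,k)=(1+o(1))\,\nu.$$

*Proof:* Fix $0<\varepsilon<1/14$. Implied constants may depend on $\varepsilon$, and "with high probability" means with probability tending to one. Since $\Gamma/2\le H_\tau\le(2+\tau)\Gamma$, for $L\ge1$ we have

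$$\frac{\Gamma}{2L}\le\nu\le2\Gamma. \tag{9}$$

In particular, $\Gamma\to\infty$ and $\nu=o(k)$.

*Lower bound.* Let $\tau$ attain the maximum defining $\nu$, and put $n:=\lfloor(1-14\varepsilon)\nu\rfloor$. Define modified odds

$$t_i:=(1-\varepsilon)\frac{q_i}{1-q_i}\,e^{\min(\lambda_i,\tau)}\le1-\varepsilon.$$

Apply (7) to a dictionary $G'$ of at most $n$ units, with minority probabilities $t_i/(1+t_i)$ and $s=\varepsilon e^{-\tau/2}$. Multiplying by $\prod_i(1+t_i)$ gives

$$\begin{aligned}
\sum_{f\in\mathrm{Sep}(G')}\prod_{i\in S}t_i
&\le s^{-n}\prod_i\frac{1+t_i+\sqrt{(1-t_i)^2+4s^2t_i}}2\\
&\le s^{-n}\prod_i\Big(1+\frac{s^2t_i}{1-t_i}\Big)
\le\varepsilon^{-n}e^{n\tau/2+2\varepsilon\Gamma}.
\end{aligned} \tag{10}$$

Let

$$Y:=-\sum_i\ln(1-q_i)+\sum_{i\in S}\min(\lambda_i,\tau).$$

Then $\rho_p(f)=e^{-Y}(1-\varepsilon)^{-|S|}\prod_{i\in S}t_i$. Moreover, $E(Y)=H_\tau$ and $\mathrm{Var}(Y)\le\tau H_\tau\le2H_\tau^2/\nu$. By Chebyshev's inequality, with high probability $Y\ge(1-\varepsilon)H_\tau$ and $|S|\le2\Gamma$. For such tasks, $(1-\varepsilon)^{-|S|}\le e^{4\varepsilon\Gamma}$.

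Sum (10) over the subdictionaries of a dictionary $G$ of size $k$, and use $\Gamma\le2H_\tau$. This yields

$$\rho_p(\mathrm{Sep}_n(G))\le o(1)+\binom kn\varepsilon^{-n}\exp\Big(\frac{n\tau}2-(1-13\varepsilon)H_\tau\Big).$$

By (9), $\ln\binom kn\le n\ln(ek/n)\le n(L+O(\ln L))$. Also, $n(L+\tau/2)\le(1-14\varepsilon)H_\tau$. The last term is therefore at most $\exp(-(\varepsilon-o(1))H_\tau)$, uniformly in $G$. Thus eventually $N_\delta(p,k)>n$.

*Upper bound.* We encode the more frequent minority labels by the choice of units. The rarest ones are encoded by the weights of the same units.

*Step 1: Splitting the domain.* If $[m]$ has mass at most $\nu/2$, put $C_0:=[m]$. Otherwise, let $C_0$ be the shortest final segment of mass at least $\nu/2$, and let $\tau$ be the least $\lambda_i$ on it. In the latter case,

$$\sum_{i\notin C_0}h(q_i)+\frac{\tau\nu}2\le H_\tau\le\nu\Big(L+\frac\tau2\Big).$$

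In both cases, $\sum_{i\notin C_0}h(q_i)\le\nu L$. Divide $[m]$ into the intervals

$$A:=\{i\notin C_0\mid q_i\ge e^{-\varepsilon L}\},\qquad B:=\{i\notin C_0\mid e^{-L/\varepsilon}\le q_i<e^{-\varepsilon L}\},$$

and $C:=[m]\setminus(A\cup B)$. Since $h(q)\ge q\ln(1/q)$, the mass of $B$ is at most $\nu/\varepsilon$, and that of $C$ is at most $(\nu+1)/2+\varepsilon\nu$.

Let $I_A$ and $I_B$ be the negative logarithms of the probabilities of $f|_A$ and $f|_B$. Their sum has mean at most $\nu L$. Its independent summands lie in $[0,L/\varepsilon]$, so its variance is at most $\nu L^2/\varepsilon$. With high probability,

$$I_A+I_B\le(1+\varepsilon)\nu L,\qquad|S\cap C|\le\big(\tfrac12+2\varepsilon\big)\nu. \tag{11}$$

We now build a list of subsets of $A\cup B$, called *masks*. The list does not depend on $f$.

*Step 2: Masks on $A$.* For each interval in $A$ and each labeling of it having probability at least $e^{-(1-3\varepsilon)L}$, list the set of its points labeled $+1$. There are at most $\Gamma e^{\varepsilon L}$ starting points. Each such interval has length at most $Le^{\varepsilon L}$ and has at most $e^{(1-3\varepsilon)L}$ such labelings. Hence we list at most $kLe^{-\varepsilon L}=o(k)$ masks.

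Cut $f|_A$ greedily into maximal labeled intervals of this kind. Every single label has probability at least $e^{-\varepsilon L}$, so every piece except the last has probability below $e^{-(1-4\varepsilon)L}$. Therefore $A\setminus S$ is a union of at most $1+I_A/((1-4\varepsilon)L)$ masks.

*Step 3: Masks on $B$.* Divide $B$ into intervals, called *cells*, of mass at most $2L^{-1/2}$, all but the last having mass at least $L^{-1/2}$. Their number is $b=O(\nu\sqrt L)$. Call a cell *crowded* if it contains at least two elements of $S$. The expected number of elements of $S$ in crowded cells is at most $2L^{-1/2}\nu/\varepsilon$. With high probability, this number is at most $\varepsilon\nu$.

By Kraft's inequality, the points of each cell can be given prefix-free binary addresses of lengths $\lceil\log_2(1/q_i)\rceil=O(L)$. Describe each cell by a word:

- $0$, if it contains no element of $S$;
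- $10$ followed by the address of $i$, if $i$ is its only element of $S$;
- $11$, if it is crowded.

The concatenation of these words has length at most $I_B/\ln2+3b$.

Each bit *excludes* certain points of its cell. An initial $0$ excludes the whole cell. The $r$th bit of an address excludes the points whose addresses have a different $r$th bit. Other bits exclude nothing. By the prefix property, the excluded points are exactly the points of $B\setminus S$ in cells that are not crowded.

Cut the concatenation into pieces of $\lfloor(1-\varepsilon)L/\ln2\rfloor$ bits, the last possibly shorter. The set excluded by a piece is determined by its bits, the cell in whose word it starts, its starting position in that word, and the length of that word. List all sets arising in this way as masks. By (9), their number is $O(bL^2e^{(1-\varepsilon)L})=o(k)$. The task $f$ uses at most $I_B/((1-4\varepsilon)L)+o(\nu)$ of them.

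*Step 4: The units.* Put $D:=\lceil(1+10\varepsilon)\nu\rceil$. By (11), Steps 2 and 3 together use at most $D$ masks with high probability. Append $D$ copies of the empty set to the list, so that we can use exactly $D$ distinct entries.

Number the entries $E_1,E_2,\dots$, and put $P_r(i):=(i+r)^{D-1}$. By the Vandermonde determinant, any $D$ of the $P_r$ form a basis of the polynomials of degree less than $D$. The dictionary consists of the units

$$g_r^{\pm}:=\mathbf 1_CP_r\pm\mathbf 1_{E_r}$$

and the units $i\mapsto\mathbf 1_{A\cup B}(i)\,i^d$ for integers $0\le d\le3\varepsilon\nu$. Its size is $o(k)$.

By (11), $f|_C$ has fewer than $D$ sign changes. Some combination $\sum_rw_rP_r$ over the $D$ entries in use therefore separates $f|_C$. After a perturbation, all $w_r$ are nonzero. The function

$$\varphi:=\sum_rw_r\,g_r^{\mathrm{sgn}\,w_r}$$

separates $f$ on $C$ and equals $\sum_r|w_r|\mathbf 1_{E_r}$ on $A\cup B$. It is positive on the masks in use, where $f=1$, and zero on the rest of $A\cup B$.

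Every point of this remainder lies in $S$ or in a crowded cell. A crowded cell with $c\ge2$ elements of $S$ contains at most $c+1\le3c/2$ runs of positive labels. Hence $f$ has at most $3\varepsilon\nu$ sign changes along the remainder. A combination of the second family of units separates $f$ there, and adding a sufficiently small positive multiple of it to $\varphi$ separates $f$ on all of $X$.

For large $\nu$, the network uses at most $D+3\varepsilon\nu+1\le(1+14\varepsilon)\nu$ units. Letting $\varepsilon\to0$ completes the proof. □

When all $q_i$ equal $q$ and $L\ge1$, the maximum defining $\nu$ is attained at $\tau=\ln((1-q)/q)$. This gives the following special case.

*Corollary 5.3:* If all $q_i=q$, then under the assumptions of Theorem 5.2,

$$N_\delta(p,k)=(1+o(1))\,\frac{m\,h(q)}{\ln(k/\Gamma)+\frac12\ln\frac{1-q}q}.$$

In particular, if $q\to0$, $mq\to\infty$, and $k=\lceil\Gamma q^{-\beta}\rceil$ for a fixed $\beta>0$, then $N_\delta(p,k)=(1+o(1))\,\Gamma/(1+2\beta)$.

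Each unit thus carries information in two ways. Its selection from the dictionary contributes the first term of the denominator, and its real weight contributes the second. For a rare class, halving the number of units from $\Gamma$ to $\Gamma/2$ requires enlarging the dictionary by a factor $q^{-1/2+o(1)}$.

## VI. Conclusion

We quantified the benefit of prior knowledge in the product model of [2], for error-free classification with real-valued units and unrestricted weights. The least dictionary size equals the total Gini impurity up to an error of order $1+\sqrt\Gamma$. Below this threshold, the probability of success obeys the tail bound (8), whatever the units and weights. When $k/\Gamma$ and $\nu$ tend to infinity, the best achievable number of units is asymptotic to $\nu$. These lower bounds count units directly, so large output weights cannot circumvent them.

## VII. Discussion

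The lower bounds apply to every finite dictionary, including the signum perceptrons on a finite domain and any fixed finite set of features computed by deep networks. The matching dictionaries are tailored to $p$, are real-valued, and may require very large weights. We do not claim that binary-valued units or well-conditioned networks attain the same constants.

Theorem 5.1 locates the dictionary size at which separation becomes possible, and Theorem 5.2 treats dictionaries much larger than this. The leading constant of $N_\delta(p,k)$ when $k/\Gamma$ tends to a finite limit greater than one is not determined here. Neither is the optimal dictionary size when a positive fraction of errors is allowed.

## References

[1] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326–334, 1965.

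[2] V. Kůrková and M. Sanguineti, "Classification by sparse neural networks," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019, doi: 10.1109/TNNLS.2018.2888517.

[3] E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, vol. 21, pp. 257–270, 1988.

[4] P. Baldi and R. Vershynin, "A theory of capacity and sparse neural encoding," arXiv:2102.10148, 2021.

[5] F. Kuchelmeister, "On the probability of linear separability through intrinsic volumes," arXiv:2404.12889, 2024.

[6] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *Proc. FOCS*, 1985.

[7] A. Grivas, A. Vergari, and A. Lopez, "Taming the sigmoid bottleneck: Provably argmaxable sparse multi-label classification," in *Proc. AAAI*, 2024.

[8] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

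[9] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

[10] U. Wagner, "On a geometric generalization of the upper bound theorem," in *Proc. FOCS*, 2006.

[11] E. Streltsova and U. Wagner, "Sublevels in arrangements and the spherical arc crossing number of complete graphs," arXiv:2504.07770, 2025.

[12] "Of links and rings," arXiv:2612.37506, 2026.

[13] G. Kalai, E. Nevo, and I. Novik, "Bipartite rigidity," arXiv:1312.0209, 2013.

[14] S. A. Papadakis and V. Petrotou, "The characteristic 2 anisotropicity of simplicial spheres," arXiv:2012.09815, 2020.

[15] K. Adiprasito, S. A. Papadakis, and V. Petrotou, "Lattice polytopes and semigroup algebras: Generic Lefschetz properties and Hodge–Riemann relations," preprint, 2025.

[16] R. Oba, "Multigraded strong Lefschetz property for balanced simplicial complexes," arXiv:2408.17110, 2024.

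[17] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. New York, NY, USA: Springer, 1995.

[18] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.

[19] E. R. van Kampen, "Komplexe in euklidischen Räumen," *Abh. Math. Sem. Univ. Hamburg*, vol. 9, pp. 72–78, 1933.

[20] M. Ishikawa and M. Wakayama, "Minor summation formula of Pfaffians," *Linear Multilinear Algebra*, vol. 39, pp. 285–305, 1995.

[21] O. B. Lupanov, "On rectifier and contact-rectifier circuits," *Dokl. Akad. Nauk SSSR*, vol. 111, pp. 1171–1174, 1956.

[22] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Inst. Technol., Atlanta, GA, USA, 1967.
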